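\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\re{\mathbb R}
\def\inte{{\rm int}}
\def\Fix{{\rm Fix}}
\def\diam{{\rm diam}}

\begin{document}

\title{\Large\bf Quasimonotone vector variational inequalities: existence without weak continuity and a strongly convergent method of polynomial complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a quasimonotone vector variational inequality with a uniformly continuous operator has a solution on every nonempty weakly compact convex subset of a Banach space. The image space is an arbitrary Banach space ordered by a closed, pointed, solid cone. We assume no weak or complete continuity, and no monotonicity of any scalarization. For Lipschitz operators on bounded sets, in a class of spaces which includes $L^p$ for $1<p<\infty$, we give a method which converges strongly to a solution. It reaches accuracy $\varepsilon$ in a number of iterations that is polynomial in $1/\varepsilon$ and independent of the dimension and of the number of criteria. In Hilbert spaces the bound is $O(\varepsilon^{-6})$. Unlike the known extragradient methods for vector problems, the method does not rely on a solution of the dual problem. Both results extend to differentiable bifunctions and to a class of vector quasi-equilibrium problems.
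\end{abstract}

\medskip

{\bf AMS Classification Number:} 47J20, 49J40, 90C29, 90C33.

\section{Introduction}\label{s1}

Consider real Banach spaces $E$ and $Y\ne\{0\}$, a nonempty closed convex set $K\subset E$, and a closed convex pointed cone $C\subset Y$ with $\inte(C)\neq\emptyset$. Given $f:K\times K\to Y$, the {\it vector equilibrium problem} VEP$(f,K)$ asks for $x^*\in K$ with
\begin{equation}\label{VEP}
f(x^*,y)\notin-\inte(C),\qquad\forall y\in K.
\end{equation}
If the constraint is a multivalued mapping $T:K\to{\cal P}(K)$, and we require $x^*\in T(x^*)$ and \eqref{VEP} for $y\in T(x^*)$ only, we obtain the {\it vector quasi-equilibrium problem} VQEP$(f,T)$.

The basic instance is Giannessi's {\it vector variational inequality} VVI$(A,K)$ \cite{Gia}. Here $f(x,y)=A(x)(y-x)$, and $A$ maps $K$ into the space ${\cal L}(E,Y)$ of bounded linear operators. The map $A$ is {\it $C$-quasimonotone} if, for all $x,y\in K$,
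\begin{equation}\label{qm}
A(x)(y-x)\in\inte(C)\ \Longrightarrow\ A(y)(y-x)\in C.
\end{equation}
It is {\it $C$-pseudomonotone} if the conclusion holds with $\inte(C)$ in place of $C$. Equivalently, $A(x)(y-x)\notin-\inte(C)$ implies $A(y)(y-x)\notin-\inte(C)$.

When $Y=\re$, a quasimonotone variational inequality on a weakly compact convex set is solvable without any weak continuity; see Aussel and Hadjisavvas \cite{AH}. Vector versions of the scalar existence theorems have been studied since the work of Chen and Yang \cite{CY}. The usual proof applies the KKM lemma to the Minty sets
\begin{equation}\label{minty}
{\cal M}(y)=\{x\in K: f(y,x)\notin\inte(C)\},\qquad y\in K.
\end{equation}
In the scalar case these sets are convex. In the vector case they are complements of convex sets, and they need not be weakly closed. Daniilidis and Hadjisavvas \cite{DH}, who corrected several earlier results, treated pseudomonotone and quasimonotone maps whose values are completely continuous operators. Semicontinuity in the topology for which $K$ is compact plays the same role in Bianchi, Hadjisavvas and Schaible \cite{BHS} and in L\'aszl\'o \cite{Las}. The other known approach strengthens the monotonicity assumption until a scalarized problem inherits it, as in Konnov and Yao \cite{KY} and Oettli \cite{Oet}.

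The same loss of convexity affects algorithms. Iusem and Mohebbi \cite{IM} adapted Korpelevich's extragradient method \cite{Kor} to VEP$(f,K)$. Mohebbi \cite{Moh} extended their method to VQEP$(f,T)$, allowing an arbitrary space $Y$ and removing weak continuity. Both methods compute a trial point $y^k$ and then project onto a set defined by the condition $f(y^k,\cdot)\in-C$. What guarantees that these sets have a common point is a solution $x^*$ of the {\it dual problem}
\begin{equation}\label{dual}
f(y,x^*)\in-C,\qquad\forall y\in K.
\end{equation}
This is a severe requirement. For $f(x,y)=\Psi(y)-\Psi(x)$ and $C=\re^m_+$, it says that $x^*$ minimizes all $m$ objectives at once. The polynomial bounds for nonmonotone scalar problems in Anagnostides, Farina, Sandholm and Zhang \cite{AFSZ} also rest on the convexity of the sets \eqref{minty}.

We work with an arbitrary $Y$ and without weak continuity, as in \cite{Moh}, and we go beyond the above results in four respects.
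\begin{itemize}
\item[i)] If $K$ is weakly compact and $A$ is $C$-quasimonotone and uniformly continuous, then VVI$(A,K)$ has a solution (Theorem \ref{exist}). There is no further condition on $E$, $Y$, $C$ or the operators $A(x)$.
\item[ii)] If $A$ is also Lipschitz and $E$ carries a suitable Bregman function, an explicit iteration converges strongly to a solution, whether or not \eqref{dual} is solvable (Theorem \ref{conv}).
\item[iii)] This iteration has a polynomial complexity bound which does not involve $Y$ or $C$. We know of no earlier bound of this kind for $C$-pseudomonotone maps, even when $Y=\re^m$.
\item[iv)] The results apply to differentiable quasimonotone bifunctions (Proposition \ref{reduce}), and to VQEP$(f,T)$ under a Slater type condition (Corollary \ref{quasi}).
\end{itemize}
The bound in (iii) cannot be obtained by the scalar argument, which uses only a common point of the sets \eqref{minty}. Example \ref{ex2} shows that in the vector case such a point gives no finite bound.

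The main observation is that quasimonotonicity controls the convex sets $\{y:f(x,y)\in-C\}$ as $x$ moves along a segment. We use this in place of Brouwer's theorem and the KKM lemma. Several tools are borrowed. Cutting a small slice from a minimal weakly compact set is the device of Namioka and Asplund \cite{NA}, and our use of connectedness is in the tradition of minimax theorems such as Sion's \cite{Sio}. The algorithm uses a fixed anchor as in Haugazeau \cite{Hau}, steps of Frank--Wolfe type \cite{FW}, and a series of perturbations modeled on the Borwein--Preiss principle \cite{BP}.

The results have the following limits. We need uniform continuity in norm, as \cite{Moh} does, and we do not know whether hemicontinuity suffices. Nonsmooth bifunctions are covered by the existence theorem only when they satisfy condition B5 below. The complexity bound counts evaluations of $A$ and exactly solved convex subproblems, and its exponent is not claimed to be optimal.

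Section \ref{s2} fixes the notation and the assumptions. Section \ref{s3} proves the existence theorem, and Section \ref{s4} analyzes the algorithm. Section \ref{s5} treats quasi-equilibrium problems and gives two examples.

\section{Preliminaries}\label{s2}

We write $v\preceq v'$ for $v'-v\in C$. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and $[x,y]$ is the closed segment from $x$ to $y$. For a convex G\^ateaux differentiable $g:E\to\re$, the Bregman distance is
$$D_g(u,v)=g(u)-g(v)-\langle u-v,g'(v)\rangle.$$

Fix $\bar e\in Y$ with $B(\bar e,1)\subset C$, and consider the Gerstewitz functional \cite{GW}
$$\xi(v)=\min\{t\in\re: v\preceq t\bar e\}.$$
It is finite, sublinear and nondecreasing for $\preceq$, and $\xi(v)\le\|v\|$. Moreover, $\xi(v)\le0$ if and only if $v\in-C$, and $\xi(v)<0$ if and only if $v\in-\inte(C)$. Put
\begin{equation}\label{defF}
F(x,y)=\xi(f(x,y)),\qquad H(x)=\{y\in K:F(x,y)\le0\}.
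\end{equation}
Thus $x$ solves VEP$(f,K)$ exactly when $F(x,\cdot)\ge0$ on $K$. This is only a change of notation: $F$ need not be a quasimonotone scalar bifunction when \eqref{qm} holds.

A point $y$ of a convex set $Q$ is {\it strongly exposed} by $\ell\in E^*$ if $\ell(y)=\max_Q\ell$ and the diameter of $\{v\in Q:\ell(v)\ge\beta\}$ tends to $0$ as $\beta\uparrow\ell(y)$. We use two classical theorems.

\begin{proposition}[\cite{Tro}, \cite{Bou}]\label{exposed}
A nonempty weakly compact convex subset of a Banach space is the closed convex hull of its strongly exposed points.
\end{proposition}

\begin{proposition}[\cite{Eke}]\label{ekeland}
Let $(Z,d)$ be a complete metric space, and let $\Phi:Z\to\re$ be lower semicontinuous and bounded below. For all $z_1\in Z$ and $c>0$ there is $z^*\in Z$ such that $\Phi(z^*)\le\Phi(z_1)$ and $\Phi(z)+c\,d(z,z^*)\ge\Phi(z^*)$ for all $z\in Z$.
\end{proposition}

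We now list the assumptions. The first four are taken from \cite{Moh}, except that $T$ need not be demiclosed.
\begin{itemize}
\item[B1:] $f$ vanishes on the diagonal of $K\times K$.
\item[B2:] $f$ is uniformly continuous on each bounded subset of $K\times K$.
\item[B3:] $f(x,(1-t)y+ty')\preceq(1-t)f(x,y)+tf(x,y')$ for $x,y,y'\in K$ and $t\in[0,1]$.
\item[B4:] $T$ is lower semicontinuous with nonempty closed convex values, and its fixed point set $\Fix(T)$ is nonempty. For some strictly convex G\^ateaux differentiable $g$, the function $D_g(\cdot,x)$ has a minimizer $\pi(x)$ on $T(x)$ for each $x\in K$, and $D_g(u,\pi(x))\le D_g(u,x)$ for all $u\in\Fix(T)$.
\item[B5:] If $x,y\in K$, $t\in(0,1)$ and $f((1-t)x+ty,y)\in-\inte(C)$, then $f(x,y)\in-C$.
\end{itemize}
Under B1--B3, $F$ vanishes on the diagonal, is uniformly continuous on bounded sets and is convex in its second argument. Hence $H(x)$ is closed and convex, and it contains $x$. Condition B5 reads
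\begin{equation}\label{star}
F((1-t)x+ty,y)<0\ \Longrightarrow\ y\in H(x).
\end{equation}

\begin{proposition}\label{reduce}
Let $A:K\to{\cal L}(E,Y)$ be uniformly continuous on bounded sets.\\
i) If $A$ is $C$-quasimonotone, then $f(x,y)=A(x)(y-x)$ satisfies B1--B3 and B5.\\
ii) Let $f$ satisfy B1 and B3, and suppose that $f(x,y)\in\inte(C)$ implies $f(y,x)\in-C$. If $t^{-1}f(x,x+t(y-x))\to A(x)(y-x)$ as $t\downarrow0$ for all $x,y\in K$, then $A$ is $C$-quasimonotone and every solution of VVI$(A,K)$ solves VEP$(f,K)$.
\end{proposition}
\begin{proof}
i) B1 and B3 are clear. B2 holds because a uniformly continuous map on a bounded convex set is bounded. Let $z=(1-t)x+ty$ and $A(z)(y-z)\in-\inte(C)$. Then $A(z)(x-z)\in\inte(C)$, so $A(x)(x-z)\in C$ by \eqref{qm}. This means that $A(x)(y-x)\in-C$.

ii) By B1, B3 and the closedness of $C$, we have $A(x)(y-x)\preceq f(x,y)$. This gives the claim about solutions. If $A(x)(y-x)\in\inte(C)$, then $f(x,y)\in\inte(C)$, and therefore $A(y)(x-y)\preceq f(y,x)\preceq0$.
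\end{proof}

\section{Existence of solutions without weak continuity}\label{s3}

\begin{theorem}\label{exist}
Let $K$ be a nonempty weakly compact convex subset of a Banach space, and let $f$ satisfy B1--B3 and B5. Then VEP$(f,K)$ has a solution. In particular, VVI$(A,K)$ has a solution whenever $A$ is $C$-quasimonotone and uniformly continuous.
\end{theorem}

The proof is by contradiction and follows three lemmas. For the rest of this section we assume the hypotheses of the theorem, together with
\begin{equation}\label{nosol}
\mbox{for every $x\in K$ there is $w\in K$ with $F(x,w)<0$.}
\end{equation}
For $\rho>0$ and $x\in K$, define the weakly compact convex set
$$H_\rho(x)=\bigcap\{H(u):u\in K,\ \|u-x\|<\rho\}\subset H(x).$$
It may be empty, and it grows when $\rho$ decreases.

\begin{lemma}\label{basic}
Let $\rho>0$ and $x,y\in K$.\\
i) If $v\in H_\rho(x)$, then $\|v-x\|\ge\rho$.\\
ii) If $z\in[x,y]$, $v\in H_\rho(z)$ and $\|v-y\|<\rho$, then $v\in H_\rho(x)$.\\
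iii) If $Q\subset K$ is closed and convex, then $\{z\in K:H_\rho(z)\cap Q\ne\emptyset\}$ is closed.
\end{lemma}
\begin{proof}
i) Suppose that $\|v-x\|<\rho$, and take $w$ with $F(v,w)<0$. For small $t>0$, the point $u=(1-t)v+tw$ satisfies $\|u-x\|<\rho$ and $F(u,w)<0$. This gives the contradiction
$$0=F(u,u)\le(1-t)F(u,v)+tF(u,w)<0.$$

ii) Write $z=(1-t)x+ty$. The case $t=0$ is trivial and $t=1$ is excluded by (i), so let $t\in(0,1)$. Take $u\in K$ with $\|u-x\|<\rho$, and put $u'=(1-t)u+tv$. Then $\|u'-z\|<\rho$. Choose $w$ with $F(u',w)<0$, and set
$$v_\sigma=(1-\sigma)v+\sigma w,\qquad u_\sigma=(1-t)u+tv_\sigma.$$
For small $\sigma>0$ we have $F(u_\sigma,w)<0$ and $\|u_\sigma-z\|<\rho$. The second inequality gives $F(u_\sigma,v)\le0$, so $F(u_\sigma,v_\sigma)<0$ by convexity. By \eqref{star}, $v_\sigma\in H(u)$. Letting $\sigma\downarrow0$, we get $v\in H(u)$.

iii) Let $z_n\to z$ with $H_\rho(z_n)\cap Q\neq\emptyset$. For $0<\rho'<\rho$ we have $H_\rho(z_n)\subset H_{\rho'}(z)$ when $n$ is large. Hence the weakly compact sets $H_{\rho'}(z)\cap Q$ are nonempty. They decrease as $\rho'\uparrow\rho$, and their intersection is $H_\rho(z)\cap Q$.
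\end{proof}

The next lemma is the central step. It shrinks a set which meets the sets $H_\rho(x)$, with no loss in $\rho$.

\begin{lemma}\label{slice}
Let $\rho>0$ and $X\subset K$, and let $Q_0\subset Q_1$ be nonempty closed convex subsets of $K$. Assume that
\begin{itemize}
\item[a)] $H_\rho(x)\cap Q_1\neq\emptyset$ for all $x\in X$;
\item[b)] for all $x\in X$ and $y\in Q_1\setminus Q_0$ there is $z\in[x,y]$ such that $[x,z]\subset X$, and either $z=y$ or $H_\rho(z)\cap Q_0\ne\emptyset$.
\end{itemize}
Then $H_\rho(x)\cap Q_0\neq\emptyset$ for all $x\in X$.
\end{lemma}
\begin{proof}
Consider the closed convex sets between $Q_0$ and $Q_1$ which meet $H_\rho(x)$ for every $x\in X$. By (a), weak compactness and Zorn's lemma, there is a minimal such set $Q$. Suppose that $Q\ne Q_0$. By Proposition \ref{exposed}, some $y\in Q\setminus Q_0$ is strongly exposed in $Q$ by a functional $\ell$. For $\beta<\ell(y)$, put
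$$Q^+=\{v\in Q:\ell(v)\ge\beta\},\qquad Q^-=\{v\in Q:\ell(v)\le\beta\}.$$
Choose $\beta$ so that $Q^+\cap Q_0=\emptyset$ and $\|v-y\|<\rho$ for all $v\in Q^+$. Then $Q_0\subset Q^-\ne Q$. By minimality, there is $x\in X$ with $H_\rho(x)\cap Q^-=\emptyset$. Let $z$ be given by (b).

Take $x'\in[x,z]$. The set $H_\rho(x')\cap Q$ is nonempty and convex. It contains no point $v$ with $\ell(v)=\beta$, because Lemma \ref{basic}(ii) would place such a point in $H_\rho(x)\cap Q^-$. Hence $H_\rho(x')$ meets exactly one of $Q^+$ and $Q^-$. By Lemma \ref{basic}(iii), this divides $[x,z]$ into two disjoint closed sets. Since $[x,z]$ is connected and $H_\rho(x)$ meets $Q^+$, we conclude that
$$\emptyset\ne H_\rho(z)\cap Q\subset Q^+.$$
If $z=y$, this contradicts Lemma \ref{basic}(i). If $H_\rho(z)\cap Q_0\neq\emptyset$, it contradicts $Q^+\cap Q_0=\emptyset$.
\end{proof}

For a nonempty closed convex set $P\subset K$ and $s\in[0,1]$, put $P_s=(1-s)P+sK$. These sets are weakly compact and convex, and they increase with $s$.

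\begin{lemma}\label{mix}
Let $X\subset K$, $w\in K$ and $\gamma>0$ satisfy $F(x,w)\le-\gamma$ for all $x\in X$, and let $0\le s'<s\le1$. For all sufficiently small $\rho>0$ the following holds: if $x\in X$ and $H(x)\cap P_{s'}\ne\emptyset$, then there is $v\in H_\rho(x)\cap P_s$ with $F(x,v)<0$.
\end{lemma}
\begin{proof}
Put $\lambda=(s-s')/(1-s')$. If $v'\in H(x)\cap P_{s'}$, then $v=(1-\lambda)v'+\lambda w$ lies in $P_s$ and $F(x,v)\le-\lambda\gamma$. By B2, for small $\rho$ we have $|F(u,v)-F(x,v)|\le\lambda\gamma$ whenever $\|u-x\|<\rho$, uniformly in $x$ and $v$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{exist}]
By Proposition \ref{reduce}(i), it suffices to prove the first assertion. We show that \eqref{nosol} is impossible.

{\it Step 1: a minimal set.} By weak compactness and Zorn's lemma, there is a minimal closed convex set $D\subset K$ which meets $H(x)$ for every $x\in K$. If $D=\{y\}$, then $y\in H_1(y)$, contrary to Lemma \ref{basic}(i). Thus $D$ has more than one point.

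Let $\bar x$ be strongly exposed in $D$ by $\ell$. By \eqref{nosol} and B2, there are $\bar w\in K$ and $\bar\gamma,\eta>0$ with
\begin{equation}\label{near}
F(x,\bar w)\le-\bar\gamma,\qquad\forall x\in K\cap B(\bar x,3\eta).
\end{equation}
Choose $\beta<\ell(\bar x)$ such that $P=\{v\in D:\ell(v)\le\beta\}$ is nonempty and $D\setminus P\subset B(\bar x,\eta/2)$. By minimality, $H(x_1)\cap P=\emptyset$ for some $x_1\in K$. The weakly lower semicontinuous function $F(x_1,\cdot)$ therefore has a positive minimum on $P$. By B2, there is $s_0\in(0,1)$ such that $F(x_1,\cdot)\ge0$ on $P_{s_0}$ and $s_0\,\diam K\le\eta/2$. The last inequality gives
\begin{equation}\label{cap}
D_s\setminus P_s\subset U:=K\cap B(\bar x,\eta),\qquad 0\le s\le s_0.
\end{equation}

{\it Step 2: an Ekeland point.} The set
$$Z=\{(x,s)\in K\times[0,s_0]:F(x,v)\ge0\ \ \forall v\in P_s\}$$
is closed, by continuity of $F$, and it contains $(x_1,s_0)$. Put $\mu=2\,\diam K/s_0$ and $\Phi(x,s)=\|x-\bar x\|-\mu s$. Proposition \ref{ekeland} gives $(x^*,s^*)\in Z$ with $\Phi(x^*,s^*)\le\Phi(x_1,s_0)$ and
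\begin{equation}\label{ek}
\Phi(x,s)+\tfrac14\big(\|x-x^*\|+|s-s^*|\big)-\Phi(x^*,s^*)\ge0,\qquad\forall(x,s)\in Z.
\end{equation}
The first property implies $s^*\ge s_0/2>0$. We will show that
\begin{equation}\label{goal}
H(x^*)\cap P_s\neq\emptyset\quad\mbox{for some }s<s^*.
\end{equation}
Once this is done, Lemma \ref{mix} with $X=\{x^*\}$ gives $v\in P_{s^*}$ with $F(x^*,v)<0$, which contradicts $(x^*,s^*)\in Z$. Put $a=\|x^*-\bar x\|$.

{\it Step 3: the case $a\le3\eta$.} Let $X=K\cap B(\bar x,3\eta)$ and $s=s^*/2$. By \eqref{near} and Lemma \ref{mix}, applied to $D$ with $s'=0$, there is $\rho>0$ such that $H_\rho(x)\cap D_s\ne\emptyset$ for all $x\in X$. By \eqref{cap} and the convexity of $X$, condition (b) of Lemma \ref{slice} holds for $Q_0=P_s$ and $Q_1=D_s$, with $z=y$. Since $x^*\in X$, that lemma yields \eqref{goal}.

{\it Step 4: the case $a>3\eta$.} Put $X_t=(1-t)x^*+tU$ and $X=\bigcup_{0\le t\le\tau}X_t$. By \eqref{nosol} and B2, we can choose $\tau\in(0,1)$ so small that $F(\cdot,w^*)\le-\gamma^*$ on $X$ for some $w^*\in K$ and $\gamma^*>0$. Every $z\in X_\tau$ satisfies
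$$\|z-\bar x\|\le a-\tau(a-\eta),\qquad\|z-x^*\|\le\tau(a+\eta)\le2\tau(a-\eta).$$
Choose $s'\in(0,s^*)$ with $(\mu+1)(s^*-s')<\tau\eta$. At $(z,s')$, the left side of \eqref{ek} is at most
$$-\tfrac12\tau(a-\eta)+(\mu+1)(s^*-s')<0.$$
Hence $(z,s')\notin Z$, and so $H(z)\cap P_{s'}\ne\emptyset$ for all $z\in X_\tau$.

Fix $s\in(s',s^*)$. Two applications of Lemma \ref{mix} give $\rho>0$ with
$$H_\rho(x)\cap D_s\ne\emptyset\quad\forall x\in X,\qquad H_\rho(z)\cap P_s\ne\emptyset\quad\forall z\in X_\tau.$$
Let $x\in X_t$ with $t\le\tau$, and let $y\in D_s\setminus P_s\subset U$. Since $U$ is convex, $(1-\lambda)x+\lambda y\in X_{t+\lambda(1-t)}$ for $\lambda\in[0,1]$. So the segment from $x$ to $y$ stays in $X$ until it reaches a point of $X_\tau$. Lemma \ref{slice} thus applies with $Q_0=P_s$ and $Q_1=D_s$. Since $x^*\in X$, it yields \eqref{goal}.
\end{proof}

\section{Anchored cone method, complexity and strong convergence}\label{s4}

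In this section $E$ is reflexive, $K$ is bounded, and $f(x,y)=A(x)(y-x)$ with $A$ Lipschitz and $C$-quasimonotone. We measure accuracy by the gap function
$$\Gamma(x)=-\min_{y\in K}F(x,y)\ge0.$$
It is continuous and vanishes exactly at the solutions. The inequality $\Gamma(x)\le\varepsilon$ says that $A(x)(y-x)+\varepsilon\bar e\notin-\inte(C)$ for all $y\in K$.

We assume that a convex G\^ateaux differentiable function $g:E\to\re$ and constants $q\ge2$, $M\ge1$ are available, with
\begin{equation}\label{g}
D_g(u,v)\ge2\|u-v\|^q,\qquad\|g'(u)-g'(v)\|\le M,\qquad\forall u,v\in B(0,1).
\end{equation}
In a Hilbert space one takes $g=2\|\cdot\|^2$, $q=2$ and $M=8$. By \cite{Xu}, a multiple of $\|\cdot\|^q$ satisfies \eqref{g} in every smooth $q$-uniformly convex space. This includes $L^p$ for $1<p<\infty$, with $q=\max\{2,p\}$.

Let $\Delta=\diam K>0$, and let $L>0$ be a Lipschitz constant of $A$ so large that $\|A(x)\|\le L\Delta$ on $K$. Given a starting point $x^0\in K$, replace $K$ by $(K-x^0)/\Delta$ and $A$ by $x\mapsto A(x^0+\Delta x)/(L\Delta)$. This divides $\Gamma$ by $L\Delta^2$ and allows us to assume that
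\begin{equation}\label{norm}
x^0=0\in K,\quad\diam K\le1,\quad\|A(x)\|\le1,\quad\|A(x)-A(x')\|\le\|x-x'\|.
\end{equation}

Put $N=5M+q$ and $\lambda_j=2^{-j-2}$ for $j\ge1$, so that $\sum_j\lambda_j=1/4$. To a sequence $p=(p_j)_{j\ge1}$ in $K$ we associate
\begin{equation}\label{defG}
G_p(u)=3M\|u\|+D_g(u,0)-\sum_{j\ge1}\lambda_jD_g(u,p_j),\qquad h_p(x)=\min_{u\in H(x)}G_p(u).
\end{equation}
Up to a continuous affine function, $G_p$ equals $3M\|\cdot\|+\frac34g$, so it is convex. One can view $h_p(x)$ as the distance from the anchor $0$ to $H(x)$, which is the part in $K$ of a cone with vertex $x$. The {\bf Anchored Cone Method (ACM)} pushes this cone away from the anchor. The points $p_j$ serve only to force strong convergence.

\bigskip

\noindent{\bf 1. Initialization}: Set $x^0=0$, $\theta_{-1}=1$ and $p^0_j=0$ for all $j$.

\medskip

\noindent{\bf 2. Iterative step}: Compute $w^k\in{\rm argmin}\{F(x^k,w):w\in K\}$. If $\Gamma(x^k)=0$, stop. Otherwise set
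\begin{align*}
\theta_k&=\min\{\theta_{k-1},\,\Gamma(x^k)/(8N)\},\\
y^k&={\rm argmin}\{G_{p^k}(u):u\in H(x^k)\},\\
J_k&=\big\{j\ge1: M\theta_k\le2^{-j}\le(\|y^k-p^k_j\|/2)^q\big\}.
\end{align*}
Put $p^{k+1}_j=y^k$ for $j\in J_k$ and $p^{k+1}_j=p^k_j$ for $j\notin J_k$. Define $x^{k+1}$ as follows.
\begin{itemize}
\item[a)] If $J_k\ne\emptyset$, then $x^{k+1}=x^k$.
\item[b)] If $J_k=\emptyset$ and $\|y^k-x^k\|>\theta_k$, then $x^{k+1}=x^k+\theta_k^{q^2-1}(y^k-x^k)$.
\item[c)] If $J_k=\emptyset$ and $\|y^k-x^k\|\le\theta_k$, then $x^{k+1}=x^k+\theta_k^{q}(w^k-x^k)$.
\end{itemize}

\medskip

An iteration requires one evaluation of $A$ and two convex programs. Constraints from earlier iterations are not kept, and only finitely many $p^k_j$ are nonzero.

\begin{theorem}\label{conv}
Let $A$ be $C$-quasimonotone, and assume \eqref{g} and \eqref{norm}.\\
i) For every $k$ such that $x^k$ is generated by Algorithm ACM,
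$$\min_{0\le i\le k}\Gamma(x^i)\le8N\Big(\frac{20M}{k+1}\Big)^{\frac1{q(q+1)}}.$$
ii) Either the algorithm stops at a solution of VVI$(A,K)$, or the whole sequence $\{x^k\}$ converges strongly to a solution.
\end{theorem}

In the original scaling, a point with $\Gamma\le\varepsilon$ is found within $O((L\Delta^2/\varepsilon)^{q(q+1)})$ iterations, and the constant depends only on $q$ and $M$. In a Hilbert space the exponent is $6$ and the constant is absolute.

The proof shows that every iteration increases the merit function
$$V(x,p,\theta)=h_p(x)-\theta G_p(x).$$
In the next four statements we fix an iteration at which the algorithm does not stop, and drop the index $k$. We write $G=G_p$, $h=h_p$, $\gamma=\Gamma(x)$, $x^+=x^{k+1}$ and $p^+=p^{k+1}$. Thus
\begin{equation}\label{par}
F(x,w)=-\gamma,\qquad 0<8N\theta\le\gamma\le1,\qquad N\ge7.
\end{equation}

\begin{lemma}\label{G}
i) $G$ is $5M$-Lipschitz on $K$, and $G(0)\le0$. If $u\in K$ and $v\in[0,u]$, then $G(u)-G(v)\ge\|u-v\|$.\\
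ii) The point $y$ is well defined, and for all $u\in H(x)$,
$$G(u)\ge h(x)+\tfrac34D_g(u,y)\ge h(x)+\|u-y\|^q.$$
iii) If $u\in K$, $\sigma\in[0,1]$ and $(1-\sigma)u+\sigma w\in H(x)$, then $G(u)\ge h(x)+\|u-y\|^q-N\sigma$.
\end{lemma}
\begin{proof}
i) Clearly $G(0)\le0$. By \eqref{g}, the derivative of $G-3M\|\cdot\|$ has norm at most $5M/4$ on $K$. The other claims follow, since $\|u\|-\|v\|=\|u-v\|$ for $v\in[0,u]$.

ii) A minimizer $y$ exists by weak compactness. Write $G=\frac34g+\psi$ with $\psi$ convex. For $t\in(0,1]$,
$$0\le\frac{G(y+t(u-y))-G(y)}t\le\frac34\,\frac{g(y+t(u-y))-g(y)}t+\psi(u)-\psi(y).$$
Letting $t\downarrow0$ gives the first inequality, and \eqref{g} gives the second. In particular, $y$ is unique.

iii) Apply (ii) to $(1-\sigma)u+\sigma w$, which is within distance $\sigma$ of $u$. Then use (i) and the fact that $t\mapsto t^q$ is $q$-Lipschitz on $[0,1]$.
\end{proof}

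\begin{proposition}\label{stepa}
In case (a), $V(x^+,p^+,\theta)-V(x,p,\theta)\ge\sum_{j\in J}4^{-j-1}\ge\theta^2/4$.
\end{proposition}
\begin{proof}
We have $G_{p^+}=G+\sum_{j\in J}\lambda_j[D_g(\cdot,p_j)-D_g(\cdot,y)]$. For $u\in H(x)$, Lemma \ref{G}(ii) and $\sum_{j\in J}\lambda_j\le1/4$ give
$$G_{p^+}(u)\ge h(x)+\sum_{j\in J}\lambda_j[D_g(u,p_j)+D_g(u,y)].$$
One of $\|u-p_j\|$ and $\|u-y\|$ is at least $\|y-p_j\|/2$. By \eqref{g} and the definition of $J$, the $j$-th bracket is therefore at least $2\cdot2^{-j}$. On the other hand, $D_g(x,p_j)\le\langle x-p_j,g'(x)-g'(p_j)\rangle\le M$, so
$$\theta\big(G_{p^+}(x)-G(x)\big)\le\sum_{j\in J}\lambda_jM\theta\le\sum_{j\in J}\lambda_j2^{-j}.$$
Hence $V$ increases by at least $\sum_{j\in J}\lambda_j2^{-j}=\sum_{j\in J}4^{-j-1}$. Finally, $2^{-j}\ge\theta$ for $j\in J$.
\end{proof}

The next proposition is the only place where quasimonotonicity is used.

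\begin{proposition}\label{stepb}
In case (b), $V(x^+,p^+,\theta)-V(x,p,\theta)\ge\theta^{q(q+1)}/4$.
\end{proposition}
\begin{proof}
Here $p^+=p$. Put $\alpha=\theta^{q^2-1}$ and $\delta=\|y-x\|\in(\theta,1]$. Let $u$ minimize $G$ on $H(x^+)$, and set
$$r=\|u-y\|,\qquad b=\alpha\delta^2+r\delta+r^2,\qquad\sigma=2\alpha b/\gamma.$$
Since $0<b\le3$ and $\alpha\le\theta$, \eqref{par} gives $0<\sigma<1$ and $3\alpha<\gamma/2$. Put $v=(1-\sigma)u+\sigma w$ and $z=x+\alpha(v-x)$. We claim that $v\in H(x)$. Write
\begin{align*}
A(z)(v-x)={}&(1-\sigma)\big[A(x^+)(u-x^+)+\alpha A(x^+)(y-x)\big]\\
&+\sigma A(x^+)(w-x)+\big(A(z)-A(x^+)\big)(v-x).
\end{align*}
Since $u\in H(x^+)$, $y\in H(x)$ and $\|x^+-x\|=\alpha\delta$, we have
$$\xi(A(x^+)(u-x^+))\le0,\quad\xi(A(x^+)(y-x))\le\alpha\delta^2,\quad\xi(A(x^+)(w-x))\le\alpha-\gamma.$$
Also $\|z-x^+\|=\alpha\|v-y\|\le\alpha(r+\sigma)$ and $\|v-x\|\le\min\{1,\delta+r+\sigma\}$. So the last term of the decomposition has norm at most $\alpha r(\delta+r)+2\alpha\sigma$. By sublinearity,
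$$\xi(A(z)(v-x))\le\alpha b-\sigma(\gamma-3\alpha)=-\sigma(\gamma/2-3\alpha)<0.$$
As $v-z=(1-\alpha)(v-x)$, this gives $F(z,v)<0$, and \eqref{star} proves the claim. Lemma \ref{G}(iii) and \eqref{par} now yield
\begin{equation}\label{loss}
h(x^+)-h(x)\ge r^q-N\sigma\ge r^q-\frac{\alpha b}{4\theta}.
\end{equation}

We show that the right side of \eqref{loss} is at least $-\frac34\theta\alpha\delta^q$. Put $r_0=\theta^2\delta^{q-1}$. Since $q^2-1\ge q+1$, we have $\alpha\le r_0\le\delta$. There are three cases.
\begin{itemize}
\item If $r\le r_0$, then $b\le3r_0\delta$, so $\alpha b/(4\theta)\le\frac34\theta\alpha\delta^q$.
\item If $r_0<r\le\delta$, then $b\le3r\delta$ and $r^{q-1}\ge\theta^{2q-2}\delta^{q^2-2q}\,\delta\ge\alpha\delta/\theta$. Hence $r^q\ge\alpha b/(3\theta)$.
\item If $r>\delta$, then $b\le3r^2$ and $r^{q-2}\ge\theta^{q-2}\ge\alpha/\theta$. Again $r^q\ge\alpha b/(3\theta)$.
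\end{itemize}
Finally, $x\in H(x)$, so convexity and Lemma \ref{G}(ii) give
$$G(x)-G(x^+)\ge\alpha\big(G(x)-G(y)\big)\ge\alpha\delta^q.$$
Thus $V$ increases by at least $\frac14\theta\alpha\delta^q\ge\frac14\theta^{q^2+q}$.
\end{proof}

\begin{proposition}\label{stepc}
In case (c), if $F(x,0)\ge0$, then $V(x^+,p^+,\theta)-V(x,p,\theta)\ge\theta^{q+1}$.
\end{proposition}
\begin{proof}
Again $p^+=p$. Put $s=\theta^q$, let $u$ minimize $G$ on $H(x^+)$, and let $r=\|u-y\|$. Then $\|u-x^+\|\le r+2\theta$, and the identity
$$A(x)(u-x)=A(x^+)(u-x^+)+\big(A(x)-A(x^+)\big)(u-x^+)+sA(x)(w-x)$$
gives
\begin{equation}\label{desc}
F(x,u)\le s(r+2\theta-\gamma).
\end{equation}
We claim that $h(x^+)\ge h(x)+s\gamma/2$.

Suppose first that $r\le\gamma/4$. Then $F(x,u)\le-s\gamma/2$ by \eqref{par} and \eqref{desc}. Since $F(x,\cdot)$ is $1$-Lipschitz and $F(x,0)\ge0$, there is $v\in[0,u]$ with $F(x,v)=0$ and $\|u-v\|\ge s\gamma/2$. By Lemma \ref{G}(i),
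$$h(x^+)=G(u)\ge G(v)+s\gamma/2\ge h(x)+s\gamma/2.$$

Suppose next that $r>\gamma/4$, so that $r\ge3\theta$. Put $\sigma=sr/\gamma\le1$. By \eqref{desc}, $F(x,u)\le sr$, and hence $F(x,(1-\sigma)u+\sigma w)\le(1-\sigma)sr-\sigma\gamma\le0$. By Lemma \ref{G}(iii) and \eqref{par},
$$h(x^+)-h(x)\ge r\Big(r^{q-1}-\frac{Ns}\gamma\Big)\ge\frac\gamma4\Big(3\theta^{q-1}-\frac{\theta^{q-1}}8\Big)\ge\frac{s\gamma}2.$$
This proves the claim. Since $G(x^+)-G(x)\le Ns$, the value of $V$ increases by at least $s\gamma/2-N\theta s\ge3N\theta s\ge\theta^{q+1}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{conv}]
i) Suppose that $V(x,p,\theta)>0$ with $0<\theta<1$. Since $G_p(x)\ge h_p(x)$, we get $h_p(x)>\theta h_p(x)$, and so $G_p(x)\ge h_p(x)>0$. By Lemma \ref{G}(i), this has three consequences:
\begin{equation}\label{pos}
0\notin H(x),\qquad V(x,p,\theta)\le5M,\qquad V(x,p,\theta')\ge V(x,p,\theta)\ \mbox{ for }\theta'\le\theta.
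\end{equation}

If the algorithm stops at $x^k$, the bound for that $k$ is trivial. At the other iterations, put $V_k=V(x^k,p^k,\theta_k)$ and $V_k'=V(x^{k+1},p^{k+1},\theta_k)$. We have $F(x^0,0)=0$. Also $V_0=0$, because $0\in H(x^0)$ and $G_{p^0}(0)=0=\min_KG_{p^0}$.

Assume that $V_k\ge0$ and $F(x^k,0)\ge0$. Propositions \ref{stepa}--\ref{stepc} give
$$V_k'\ge V_k+\theta_k^{q(q+1)}/4>0.$$
By \eqref{pos}, $V_k'\le5M$ and $F(x^{k+1},0)>0$, and $V_{k+1}\ge V_k'$ unless the algorithm stops at $x^{k+1}$. Induction now shows that
$$(k+1)\theta_k^{q(q+1)}\le\sum_{i=0}^k\theta_i^{q(q+1)}\le20M.$$
Since $8N\theta_k=\min_{i\le k}\Gamma(x^i)$, this proves (i).

ii) Suppose that the algorithm does not stop. By (i), $\theta_k\to0$ and $\liminf_k\Gamma(x^k)=0$. Since $\Gamma$ is continuous, it is enough to prove that $\{x^k\}$ converges strongly.

Fix $j$. The sequence $\{V_k\}$ is nondecreasing and bounded, so Proposition \ref{stepa} shows that $j\in J_k$ for only finitely many $k$. For all large $k$, therefore, $p^k_j$ equals a fixed point $\bar p_j$, $j\notin J_k$, and $M\theta_k\le2^{-j}$. The definition of $J_k$ then gives $\|y^k-\bar p_j\|<2^{1-j/q}$. As $j$ is arbitrary, $\{y^k\}$ is a Cauchy sequence. Let $\bar y$ be its limit.

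Given $\eta>0$, consider indices so large that $\|y^k-\bar y\|\le\eta$ and $\theta_k\le\eta$. A step of type (c) then puts $x^{k+1}$ in $B(\bar y,3\eta)$, and steps of types (a) and (b) do not leave this ball. Thus $x^k\to\bar y$ if (c) occurs infinitely often.

Otherwise, $x^{k+1}=x^k+\alpha_k(y^k-x^k)$ with $\alpha_k\in[0,1]$ for all large $k$. If $\sum\alpha_k<\infty$, then $\sum\|x^{k+1}-x^k\|<\infty$, so $\{x^k\}$ converges. If $\sum\alpha_k=\infty$, the inequality
$$\|x^{k+1}-\bar y\|-\eta\le(1-\alpha_k)\big(\|x^k-\bar y\|-\eta\big)$$
gives $\limsup_k\|x^k-\bar y\|\le\eta$ for every $\eta>0$, so $x^k\to\bar y$.
\end{proof}

\section{Quasi-equilibrium problems and examples}\label{s5}

We begin by reducing VQEP$(f,T)$ to a problem with a fixed constraint set.

\begin{proposition}\label{fix}
Assume B1--B4. Then $\Fix(T)$ is closed and convex. Suppose also that
\begin{equation}\label{slater}
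\inte(\Fix(T))\ne\emptyset,\qquad\mbox{or}\qquad T(x)\subset\Fix(T)\ \ \forall x\in\Fix(T).
\end{equation}
Then every solution of VEP$(f,\Fix(T))$ solves VQEP$(f,T)$.
\end{proposition}
\begin{proof}
For $x\in K$, the set $\Sigma(x)=\{u\in E:D_g(u,\pi(x))\le D_g(u,x)\}$ is defined by an affine inequality, so it is closed and convex. It contains $\Fix(T)$ by B4, and it contains $T(x)$ by the optimality condition for $\pi(x)$. Moreover, $x\in\Sigma(x)$ only if $x=\pi(x)\in T(x)$. Hence $\Fix(T)=K\cap\bigcap_{x\in K}\Sigma(x)$, which proves the first claim.

The second claim is immediate under the second alternative in \eqref{slater}. So assume that $B(u_0,r)\subset\Fix(T)$ with $r>0$. Let $\bar x$ solve VEP$(f,\Fix(T))$, and take $y\in T(\bar x)$ and $s\in(0,1)$. Put $y_s=(1-s)y+su_0$ and $x_n=\bar x+(y_s-\bar x)/n$.

By lower semicontinuity, for large $n$ there is $y'\in T(x_n)$ with $\|y'-y\|\le sr$. Then $y_s=(1-s)y'+su'$ for some $u'\in B(u_0,r)$. Thus $x_n$ is a convex combination of $\bar x$, $y'$ and $u'$, all of which lie in $\Sigma(x_n)$. It follows that $x_n\in\Fix(T)$, and therefore
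$$0\le nF(\bar x,x_n)\le F(\bar x,y_s).$$
Letting $s\downarrow0$ gives $F(\bar x,y)\ge0$.
\end{proof}

\begin{corollary}\label{quasi}
Assume B1--B5 and \eqref{slater}, and let $\Fix(T)$ be weakly compact. Then VQEP$(f,T)$ has a solution. If $f(x,y)=A(x)(y-x)$ and the hypotheses of Section \ref{s4} hold with $\Fix(T)$ in place of $K$, then Algorithm ACM, run on $\Fix(T)$, stops at or converges strongly to a solution of VQEP$(f,T)$.
\end{corollary}
\begin{proof}
Combine Proposition \ref{fix} with Theorems \ref{exist} and \ref{conv}.
\end{proof}

The first example shows that the extra hypotheses of the earlier results can all fail for an affine map to which our theorems apply. We write $e_n$ for the unit vectors of $\ell^2$.

\begin{example}\label{ex1}
Let $E=\ell^2$, $K=B(0,1)$, $Y=\re\times\ell^2$ and $C=\{(t,v):t\ge\|v\|\}$. Write $x=x_1e_1+x'$ with $x'\perp e_1$, and define
$$a(x)=(2+x_1)e_1-\tfrac1{16}x',\qquad A(x)d=\big(\langle a(x),d\rangle,\,d\big).$$
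If $x\in K$ and $A(x)d\in C$, then $\|d\|\le3|d_1|+\|d\|/16$, so
\begin{equation}\label{narrow}
|d_1|\ge\|d\|/4.
\end{equation}
For such $d$ we have $\langle a(x+d)-a(x),d\rangle=d_1^2-\|d'\|^2/16\ge0$. Hence $A$ is $C$-pseudomonotone, and Theorems \ref{exist} and \ref{conv} apply. However:
\begin{itemize}
\item No $A(x)$ is completely continuous. The set ${\cal M}(0)$ in \eqref{minty} contains $e_1/4+e_n/2$ for $n\ge2$, but not the weak limit $e_1/4$.
\item No scalarization by a nonzero element of the dual cone is quasimonotone. Up to a positive factor, such a scalarization is $a(\cdot)+v$ with $\|v\|\le1$. For a unit vector $d$ orthogonal to $e_1$ and $v$, the function $\langle a(td)+v,d\rangle=-t/16$ passes from positive to negative values.
\item The dual problem \eqref{dual} has no solution $x^*$. Otherwise \eqref{narrow} would hold for $d=y-x^*$ and every $y\in K$. If $|x^*_1|<1$, this fails for $y\ne x^*$ with $y_1=x^*_1$. If $x^*=\pm e_1$, it fails for unit vectors $y\ne x^*$ close to $x^*$.
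\end{itemize}
\end{example}

The second example shows that Theorem \ref{conv}(i) has no counterpart, for any deterministic method, if quasimonotonicity is replaced by $\bigcap_{y\in K}{\cal M}(y)\neq\emptyset$.

\begin{example}\label{ex2}
Let $B$ be the unit ball of $\ell^2$. By Lin and Sternfeld \cite{LS}, there are a Lipschitz map $S:B\to B$ and $c>0$ with $\|z-Sz\|\ge c$ for all $z\in B$. The bifunction $\langle z-Sz,z'-z\rangle$ on $B\times B$ already shows that B5 cannot be omitted from Theorem \ref{exist}.

Let $K=B\times B$, let $Y=\ell^\infty(\mathbb N\times\{+,-\})$ with its positive cone, and let $\bar e$ be the constant $1$. For $n\in\mathbb N$, put $\eta_n(u)=\frac14\min\{\|u-e_n\|_\infty,\frac12\}$ and
$$A_n(u,z)(d,d')=\big(\pm d_j+\eta_n(u)\langle z-Sz,d'\rangle\big)_{j,\pm}.$$
The maps $A_n$ are bounded and Lipschitz, uniformly in $n$. The infimum of the coordinates of $A_n(u,z)(e_n-u,-z)$ is at most $-\|u-e_n\|_\infty+2\eta_n(u)\le0$. So $(e_n,0)$ lies in all the Minty sets of $A_n$.

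If $u_n\le1/2$, then $\eta_n(u)=1/8$, and testing with $(u,Sz)$ gives $\Gamma(u,z)\ge c^2/8$. Consider a deterministic method limited to $k$ evaluations of the operator, and run it with the constant $1/8$ in place of $\eta_n$. Each $u\in B$ has at most three coordinates larger than $1/2$. Hence there is $n$ such that $u_n\le1/2$ at all the evaluation points and at the output. On $A_n$ the method receives the same answers, and it returns a point with gap at least $c^2/8$. Thus no number of evaluations guarantees a smaller gap on the whole family $\{A_n\}$.
\end{example}

\end{document}
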